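# Two Third Order Schemes on a Complex Polynomial with Simple Zeros: Either They Coincide or Each Wins Somewhere

Claude

*Autonomous unpublished manuscript*

**Abstract:** A family of Chebyshev-type schemes with parameter $\alpha\ne0$ has been compared with the two-step Newton scheme by means of local error bounds. We ask whether there is a polynomial equation on which one of them is at least as fast as the other from every complex starting point. For nonlinear polynomials with simple zeros, this happens only when the two schemes are the same map, namely in degree two, or in degree three with $\alpha=-2/3$. In all other cases their Julia sets differ, and for small tolerances each scheme beats the other by any prescribed number of iterations on an open set. If also $|\alpha|\le1$, the basin of one scheme contains that of the other for at most one zero. For $\alpha=-1$ and degree at least three, a scheme with no extraneous attracting or parabolic fixed point converges from some point at which the other one cycles. Examples show that complex starting points are essential.

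**Keywords:** Chebyshev-type scheme; two-step Newton scheme; basin of attraction; Julia set; rigidity

## 1. Introduction

We are concerned with choosing between iterative schemes for the equation

$$G(x)=0, \tag{1}$$

where $G$ is a complex polynomial of degree $d\ge2$ with simple zeros. The candidates, all of convergence order at least three, are the following.

**Chebyshev-Type Scheme** ($\alpha\in\mathbb C\setminus\{0\}$):

$$y_n=x_n+\alpha\frac{G(x_n)}{G'(x_n)},\qquad x_{n+1}=x_n-\frac{(2\alpha-1)G'(x_n)+G'(y_n)}{2\alpha\,G'(x_n)^2}\,G(x_n). \tag{2}$$

**Simplified Chebyshev-Type Scheme** (the case $\alpha=-1$):

$$y_n=x_n-\frac{G(x_n)}{G'(x_n)},\qquad x_{n+1}=y_n+\frac{G'(y_n)-G'(x_n)}{2G'(x_n)^2}\,G(x_n). \tag{3}$$

**Two-Step Newton Scheme** [2]:

$$y_n=x_n-\frac{G(x_n)}{G'(x_n)},\qquad x_{n+1}=y_n-\frac{G(y_n)}{G'(x_n)}. \tag{4}$$

Regmi, Argyros and George [1] point out that numerical tests of such schemes can favor either one. They therefore compare convergence radii and error bounds under common conditions, and they recommend (4) over (3). Sometimes this recommendation is correct for the iterates themselves. For example, if $G(x)=x+x^3$, then (4) has the smaller error at every step from every nonzero real starting point (Example 3).

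This suggests a question. *Is there a polynomial for which no choice of a complex starting point can reverse the comparison?*

We show that there is none, apart from the cases in which the two schemes are identical. These cases are listed in Theorem 1. In all others, Theorem 2 compares the basins, and Theorem 3 shows that each scheme wins somewhere by any prescribed number of iterations. Theorems 4 and 5 concern (3) and (4), under additional conditions on their fixed points. The first gives starting points from which only one scheme converges. The second shows that (4) is faster from most of the distant points from which it converges.

Basins of different schemes are usually compared by computation on selected polynomials [3,4]. The dynamics of (4) is studied in [5]. Rational maps with a common Julia set were investigated by Levin [6] and by Levin and Przytycki [7], and such maps need not even share an iterate [8]. The general theory thus does not give equality of the schemes, which we derive from their common poles. Our Lemma 3 adapts Levin's rescaling argument for symmetries of Julia sets, in a form that needs only inclusions of basins. The passage from Julia sets to iteration counts uses a theorem of Baker and DeMarco [9].

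The analysis is in Section 2, examples follow in Section 3, and conclusions in Section 4.

## 2. Global Convergence

We first introduce some functions and parameters. Put $u=G/G'$. One step of (2) and one step of (4) are given, respectively, by the rational maps

$$S(x)=x-u-\frac{G'(x+\alpha u)-G'(x)}{2\alpha G'(x)}\,u,\qquad T(x)=x-u-\frac{G(x-u)}{G'(x)}.$$

Taylor's formula at $x$ gives

$$G'\cdot(T-S)=\sum_{k=3}^d w_k\frac{G^{(k)}}{k!}(-u)^k,\qquad w_k=\frac k2(-\alpha)^{k-2}-1. \tag{5}$$

Define

$$\sigma=1-\frac1d-\frac{(1+\alpha/d)^{d-1}-1}{2\alpha d},\qquad \tau=1-\frac1d-\frac1d\Big(1-\frac1d\Big)^d. \tag{6}$$

For $f\in\{S,T\}$ and a zero $p$ of $G$, let $B_f(p)$ be the set of points whose iterates tend to $p$. Let $\Omega_f$ be the union of these basins, and let $J_f$ be the Julia set. Let $n_f(x,\varepsilon)\le\infty$ be the least $n$ for which $f^n(x)$ is at distance less than $\varepsilon$ from a zero of $G$.

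We iterate on the Riemann sphere, so a breakdown of a scheme is a visit to $\infty$. An orbit can return from $\infty$ only if $f=S$ and $\sigma=0$. The starting points concerned are discrete in $\Omega_S$, and they may be deleted from the open sets constructed below.

We use the following conditions (A).

**(A1)** $G$ is a complex polynomial of degree $d\ge2$ with simple zeros, and $\alpha\in\mathbb C\setminus\{0\}$.

**(A2)** Either $d\ge4$, or $d=3$ and $\alpha\ne-2/3$.

**(A3)** Both $S$ and $T$ have convergence order exactly three at every zero of $G$.

Condition (A1) is assumed throughout. The others are assumed only where stated.

We also need five facts about rational maps $f$ of degree at least two. The first four are classical [10].

**(F1)** $J_f$ is completely invariant. It is the closure of the set of repelling periodic points, and it is the boundary of each attracting basin.

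**(F2)** The forward images of an open set meeting $J_f$ cover every point that has infinitely many iterated preimages. In particular, they cover $J_f$ and omit at most two points.

**(F3)** A repelling point $b$ of period $k$ and multiplier $\lambda$ has a *Poincaré function*. This is a meromorphic function $\Psi$ on $\mathbb C$, injective near $0$, with $\Psi(0)=b$ and $\Psi(\lambda z)=f^k(\Psi(z))$. Its image contains $J_f$.

**(F4)** An invariant Fatou component is an immediate basin of an attracting fixed point, an immediate basin of a fixed point of multiplier $1$, or a rotation domain.

**(F5)** Two such maps with different Julia sets have only finitely many common preperiodic points [9, Theorem 1.2 and Corollary 1.3]. This was obtained independently by Yuan and Zhang.

**Lemma 1.** *Let $f\in\{S,T\}$.*

1. *At each zero $p$ of $G$, we have $f(x)-p=O((x-p)^3)$.*
2. *The finite poles of $f$ are the zeros of $G'$. A zero of multiplicity $m$ is a pole of order $m(d+1)$.*
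3. *At infinity, $S(x)=\sigma x+O(1)$ and $T(x)=\tau x+O(1)$, so $\deg S\le\deg T=d^2$. The point $\infty$ is a repelling fixed point of $T$. The same holds for $S$ if $0<|\sigma|<1$, and in particular if $|\alpha|\le1$.*
4. *Each zero of $G$ has infinitely many iterated preimages under $f$.*

**Proof.** The Newton point $y=x-u$ satisfies $y-p=O((x-p)^2)$, and $G(y)/G'(x)=(y-p)(1+O(x-p))$. This proves part 1 for $T$, and (5) gives it for $S$.

At a zero of $G'$ of multiplicity $m$, the function $u$ has a pole of order $m$. Both $G(x-u)/G'(x)$ and $G'(x+\alpha u)u/G'(x)$ then have poles of order $m(d+1)$. The remaining terms have smaller order, which proves part 2.

The expansions in part 3 follow from $u=x/d+O(1)$, and the degrees are found by counting poles. Clearly $0<\tau<1$. If $|\alpha|\le1$, then

$$|(1+\alpha/d)^{d-1}-1|\le e^{|\alpha|}-1<2|\alpha|.$$

Hence $|\sigma-(1-1/d)|<1/d$, and so $0<|\sigma|<1$.

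Finally, suppose $f^{-1}(p)=\{p\}$ and put $D=\deg f$. Then $p$ accounts for $D-1$ of the $2D-2$ critical points of $f$. The finite poles account for at least $d^2-d$, and the other zeros of $G$ for at least $2(d-1)$. This is impossible, since $d^2+d-2>D-1$. Thus $p$ has a preimage different from itself. That preimage is not periodic, so any chain of its successive preimages consists of distinct points. $\square$

We can now list the ties.

**Theorem 1.** *$S=T$ if and only if $d=2$, or $d=3$ and $\alpha=-2/3$. Thus (A2) is equivalent to $S\ne T$.*

**Proof.** For $d\le3$, this follows directly from (5). Suppose $d\ge4$ and $S=T$. At a zero $c$ of $G'$ of multiplicity $m$, the $k$th term of (5) has a pole of order at most $mk$. Since $G^{(d)}$ is a nonzero constant, we must have $w_d=0$.

If also $w_{d-1}=0$, then $-\alpha=(d-1)/d$ and $(d-1)^{d-2}=2d^{d-3}$. This is impossible because $d$ and $d-1$ are coprime. So $w_{d-1}\ne0$.

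The polynomial $G^{(d-1)}$ has exactly one zero, which is simple. If $G'$ has two distinct zeros, choose $c$ with $G^{(d-1)}(c)\ne0$. The term $k=d-1$ then has a pole of order $m(d-1)$. Otherwise $m=d-1\ge3$, and this term has a pole of order at least $m(d-1)-1$. In both cases the order exceeds $m(d-2)$, so the term cannot be cancelled. $\square$

The next two lemmas limit the symmetries of a basin. If a meromorphic function $F$ has local degree $\nu$ at $c$, its *local rotation* at $c$ is the unique germ $\rho$ with

$$F\circ\rho=F,\qquad \rho(c)=c,\qquad \rho'(c)=e^{2\pi i/\nu}.$$

The local rotations of $f$ preserve $J_f$ and each $B_f(p)$, because these sets are completely invariant.

**Lemma 2.** *Let $\infty$ be a repelling fixed point of $f\in\{S,T\}$. Let $\Psi$ be any Poincaré function of $f$, and put $U=\Psi^{-1}(B_f(p))$. Then $U$ is not a union of parallel lines, and it is not a union of open rays from $0$.*

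**Proof.** A finite pole $c$ belongs to $J_f$ and is not periodic. By (F3), $c=\Psi(z_0)$ for some $z_0\ne0$. Since $\Psi$ is open, (F1) gives $z_0\in\partial U$. The function $f\circ\Psi$ has local degree at least $d+1\ge3$ at $z_0$. Its local rotation $\rho$ preserves $U$ near $z_0$, and $\rho'(z_0)$ is not real.

Suppose $U$ is a union of such lines or rays. Near $z_0$, membership in $U$ is then constant along the members of this family, and also along their images under $\rho$. The two families are transverse at $z_0$. Any two points close to $z_0$ can therefore be joined by a short arc of the first family followed by a short arc of the second. So $U$ contains all points near $z_0$ or none of them, contradicting $z_0\in\partial U$. $\square$

**Lemma 3.** *Let $\infty$ be a repelling fixed point of $f\in\{S,T\}$, and let $c$ be a finite pole. Let $h$ be a holomorphic germ with $h(c)=c$ and $h'(c)=1$. Suppose that, near $c$, neither $h$ nor $h^{-1}$ maps a point of $B_f(p)$ into $J_f$. Then $h$ is the identity.*

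**Proof.** Write $B=B_f(p)$ and $J=J_f$. Call a map *admissible* if it sends no point of $B$ into $J$ and no point of $J$ into $B$. We use the same word in other coordinates, with the corresponding preimages of $B$ and $J$.

Let $\Psi_\infty$ be a Poincaré function at $\infty$, with multiplier $\Lambda$, and let $\nu$ be the order of the pole $c$. Choose a coordinate $w$ at $c$ in which $f=\Psi_\infty(w^\nu)$, and choose $\kappa$ with $\kappa^\nu=1/\Lambda$. In this coordinate, multiplication by $\kappa$ does not change membership in $B$ or in $J$.

Suppose $h(w)=w+aw^k+\cdots$ with $a\ne0$ and $k\ge2$. On a fixed small disc $\Delta$ about $0$, the maps

$$h_n(w)=\kappa^{-n}h(\kappa^nw)=w+\delta_n(w^k+o(1)),\qquad \delta_n=a\kappa^{n(k-1)}\to0,$$

are admissible. The error term is uniform on $\Delta$.

By (F1), $\Delta$ contains a repelling periodic point, which is different from $c$. Let $\Psi$ be its Poincaré function and $\lambda$ its multiplier. In the local coordinate $z=\Psi^{-1}(x)$, the maps $h_n$ become

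$$\tilde h_n(z)=z+\delta_n(\xi(z)+o(1))$$

uniformly near $0$, where $\xi$ is holomorphic and $\xi(0)\ne0$.

The sets $U=\Psi^{-1}(B)$ and $K=\Psi^{-1}(J)=\partial U$ are invariant under multiplication by $\lambda^{\pm1}$. Choose $j_n\to\infty$ with $1\le|\lambda^{j_n}\delta_n|<|\lambda|$. Along a subsequence,

$$H_n(z)=\lambda^{j_n}\tilde h_n(\lambda^{-j_n}z)\longrightarrow z+t,\qquad t\ne0,$$

locally uniformly in $\mathbb C$, and each $H_n$ is admissible.

The limit is admissible too. If $z\in K$ and $z+t\in U$, then $H_n(z)\in U$ for large $n$. If $z\in U$ and $z+t\in K$, then by Hurwitz's theorem $H_n$ takes the value $z+t$ in $U$ for large $n$. Both are impossible. By invariance,

$$(U\pm t_j)\cap K=\emptyset,\qquad t_j=\lambda^{-j}t,\quad j\ge0.$$

Let $V$ be a component of $U$. For large $j$, the connected sets $V\pm t_j$ meet $V$ and miss $\partial V\subset K$. Hence $V+t_j=V$.

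Fix a limit point $\beta$ of $t_j/|t_j|$, independently of $V$. For real $s$, there are integers $l_j$ with $l_jt_j\to s\beta$ along a subsequence. If $z\in V$, then $z+s\beta-l_jt_j\in V$ for large $j$ in this subsequence, and so $z+s\beta\in V$. Thus $U$ is a union of parallel lines, contradicting Lemma 2. $\square$

By Lemma 1, the local rotations $\rho_S$ and $\rho_T$ at a finite pole have the same derivative there. The next lemma shows that they suffice to tell the schemes apart.

**Lemma 4.** *If $\rho_S=\rho_T$ at every finite pole, then $S=T$.*

**Proof.** By Lüroth's theorem, $\mathbb C(S,T)=\mathbb C(\Phi)$ for a rational function $\Phi$. Write $S=S_1\circ\Phi$ and $T=T_1\circ\Phi$. Since $\Phi$ is a rational expression in $S$ and $T$, it is invariant under the common local rotation at each finite pole. Its local degree there is therefore divisible by $d+1$.

The map $T$ has a simple pole at $\infty$. Hence $\Phi$ has local degree one at $\infty$, and $T_1$ has a simple pole at $\Phi(\infty)$. The fiber of $\Phi$ over this pole consists of $\infty$ and possibly some finite poles of $T$. Consequently,

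$$\deg\Phi\equiv1\pmod{d+1}.$$

The fiber over any other pole of $T_1$ would consist only of finite poles of $T$, giving $\deg\Phi\equiv0\pmod{d+1}$. So $T_1$ has no other pole, and it is a Möbius map.

It follows that $S=L\circ T$ with $L$ rational. Since $\deg S\le\deg T$, the map $L$ has degree one. It fixes $\infty$, because $S$ and $T$ have a common pole. It also fixes the $d\ge2$ zeros of $G$. Thus $L$ is the identity. $\square$

Next come the two main results.

**Theorem 2.** *Under (A2), the following assertions hold.*

1. *$J_S\ne J_T$. In particular, $B_S(p)\ne B_T(p)$ for every zero $p$.*
2. *The inclusion $B_T(p)\subset B_S(p)$ holds for at most one zero $p$.*
3. *If $0<|\sigma|<1$, in particular if $|\alpha|\le1$, then $B_S(p)\subset B_T(p)$ holds for at most one zero $p$.*

**Proof.** At a finite pole, put $h=\rho_S\circ\rho_T^{-1}$. This germ is tangent to the identity. We show that the failure of any assertion forces $h$ to be the identity at every finite pole. Lemma 4 then gives $S=T$, contradicting Theorem 1.

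If $J_S=J_T$, then $h$ and $h^{-1}$ preserve $J_T$ and its complement. So Lemma 3 applies with $f=T$. The statement about basins follows from (F1).

Suppose the inclusion in part 2 holds for two zeros $p\ne q$. The open set $B_S(p)$ misses $B_S(q)\supset B_T(q)$, so it also misses $\partial B_T(q)=J_T$. Near the pole, $\rho_S^{\pm1}$ maps $B_T(p)$ into $B_S(p)$, and hence into the complement of $J_T$. The maps $\rho_T^{\pm1}$ preserve both $B_T(p)$ and $J_T$. Thus neither $h$ nor $h^{-1}$ maps a point of $B_T(p)$ into $J_T$, and Lemma 3 applies again.

In part 3, the point $\infty$ is repelling for $S$, and we interchange $S$ and $T$ in this argument. $\square$

To count iterations under (A3), define

$$v_f(x)=\lim_{n\to\infty}3^{-n}\log\frac1{|f^n(x)-p|}\quad\text{for }x\in B_f(p),$$

and put $v_f=0$ outside $\Omega_f$. By Böttcher's theorem [10], $v_f:\Omega_f\to(0,\infty]$ is continuous and is infinite exactly at the iterated preimages of the zeros. Moreover, $v_f\circ f=3v_f$.

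If $0<v_f(x)<\infty$, then as $\varepsilon\to0$,

$$-o(1)\le n_f(x,\varepsilon)-\log_3\frac{\log(1/\varepsilon)}{v_f(x)}\le1+o(1).$$

If $v_f(x)=\infty$, then $n_f(x,\varepsilon)$ is bounded. If $v_f(x)=0$, it is infinite for small $\varepsilon$. Hence, for $\{f,g\}=\{S,T\}$ and real $k\ge0$,

$$v_f(x)>3^{k+2}v_g(x)\ \Longrightarrow\ n_g(x,\varepsilon)\ge n_f(x,\varepsilon)+k\ \text{ for all small }\varepsilon. \tag{7}$$

**Theorem 3.** *Assume (A2). Let $f$ be either of $S,T$, and let $g$ be the other. Fix a zero $p$, an integer $k\ge1$, and an open set $V$ meeting $J_f$. For every sufficiently small $\varepsilon>0$, there is a nonempty open set of points $x\in V\cap B_f(p)$ with*

$$n_g(x,\varepsilon)\ge n_f(x,\varepsilon)+k. \tag{8}$$

*If (A3) also holds, there is a single nonempty open subset of $V\cap B_f(p)$, each point of which satisfies (8) for all sufficiently small $\varepsilon$.*

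**Proof.** By Lemma 1 and (F2), the iterated $f$-preimages of $p$ accumulate at every point of $J_f$. So infinitely many of them lie in $V$. By Theorem 2 and (F5), only finitely many are preperiodic for $g$. Choose a finite point $z\in V$ with $f^n(z)=p$ that is not preperiodic for $g$.

None of the points $g^j(z)$ is a zero of $G$. Let $\varepsilon$ be smaller than their distances from the zeros for all $j<n+k$. By continuity, all $x$ near $z$ satisfy $n_f(x,\varepsilon)\le n$ and $n_g(x,\varepsilon)\ge n+k$. This proves (8).

Now assume (A3). We claim that, for some $M<\infty$, every neighborhood of $z$ contains a nonempty open set on which $v_g<M$.

If $z\notin J_g$, then $v_g$ is finite and continuous near $z$, and the claim follows. If $z\in J_g$, choose $M$ so that the open set $W=\{x\in\Omega_g:v_g(x)<M\}$ is nonempty. By (F2), every neighborhood of $z$ contains a nonempty open set mapped into $W$ by some $g^j$. On that set, $v_g=3^{-j}v_g\circ g^j<M$.

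Since $v_f(z)=\infty$, we have $v_f>3^{k+2}M$ near $z$. The conclusion follows from (7). $\square$

For schemes (3) and (4), an arithmetic property of $\sigma$ and $\tau$ gives more. A fixed point is called *extraneous* if it is not a zero of $G$.

**Theorem 4.** *Let $\alpha=-1$, $d\ge3$ and $\{f,g\}=\{S,T\}$. Suppose that no extraneous fixed point of $f$ is attracting or has multiplier $1$. Then $f$ converges to a zero of $G$ from some repelling periodic point of $g$.*

**Proof.** By (6),

$$\sigma=\frac{(2d-3)d^{d-1}+(d-1)^{d-1}}{2d^d},\qquad \tau=\frac{(d-1)\big(d^d-(d-1)^{d-1}\big)}{d^{d+1}}.$$

Let $\ell$ be a prime dividing $d-1$. The $\ell$-adic valuation of $\tau$ is positive. That of $\sigma$ is not, since its displayed numerator is congruent to $-1$ modulo $\ell$. Both numbers lie in $(0,1)$, so $\log\sigma/\log\tau$ is irrational.

Let $\Psi_f,\Psi_g$ be the Poincaré functions at $\infty$, normalized by $1/\Psi(z)=z+O(z^2)$. Their multipliers $\lambda_f,\lambda_g$ are $1/\sigma$ and $1/\tau$ in some order.

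By (F1), it suffices to show that $\Omega_f$ meets $J_g$. Suppose it does not, and put

$$K=\Psi_g^{-1}(J_g),\qquad E=\mathbb C\setminus\Psi_f^{-1}(\Omega_f).$$

These closed sets are invariant under multiplication by $\lambda_g^{\pm1}$ and $\lambda_f^{\pm1}$, respectively. Near $0$, the germ $\varphi=\Psi_f^{-1}\circ\Psi_g=z+O(z^2)$ maps $K$ into $E$.

Given $s>0$, irrationality provides $m_j,n_j\to\infty$ with $\lambda_f^{m_j}\lambda_g^{-n_j}\to s$. For $z\in K$, we obtain

$$sz=\lim_j\lambda_f^{m_j}\varphi(\lambda_g^{-n_j}z)\in E.$$

Thus $E$ contains the closure of the cone $\mathbb R_{>0}K$.

We claim that this closure has interior. Otherwise, the union of the open rays missing $K$ is dense. Put $U=\Psi_g^{-1}(B_g(p))$ and $U'=\Psi_g^{-1}(B_g(q))$ for two zeros $p\ne q$, so that $\partial U=\partial U'=K$. A ray that meets $U$ and misses $K$ lies in $U$. By density, the open cone $\mathbb R_{>0}U$ lies in $\overline U$. It therefore misses $U'$, and hence misses $K$. So $U$ is a union of rays, contradicting Lemma 2.

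It follows that $E$ contains an open sector $\Sigma$ with vertex $0$. The set $\Psi_f(\Sigma)$ is open, connected and invariant under $f$. It misses $\Omega_f$, and hence misses $J_f$. So it lies in an invariant Fatou component outside $\Omega_f$.

By (F4) and the hypothesis, this component is a rotation domain. A backward orbit inside a rotation domain stays in a compact subset of it. However, for $z\in\Sigma$, the backward orbit $\Psi_f(\lambda_f^{-n}z)$ tends to $\infty\in J_f$. This is a contradiction. $\square$

The recommendation of [1] nevertheless has a valid global form. Let $\alpha=-1$ and $d\ge3$. The trapezoidal rule overestimates the integral of the strictly convex function $d\,s^{d-1}$ over $[1-1/d,1]$. Thus

$$\tfrac12\big(1+(1-1/d)^{d-1}\big)>1-(1-1/d)^d,$$

which says that $\sigma>\tau$.

**Theorem 5.** *Let $\alpha=-1$ and $d\ge3$, assume (A3), and fix*

$$0<\theta<\frac1{\log(1/\sigma)}-\frac1{\log(1/\tau)}.$$

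*Outside a set of area $o(R^2)$ as $R\to\infty$, every $x\in\Omega_T$ with $|x|<R$ satisfies $n_S(x,\varepsilon)\ge n_T(x,\varepsilon)+\theta\log R$ for all sufficiently small $\varepsilon$.*

**Proof.** Use $\Psi_f$ and $\lambda_f$ as in the preceding proof, and put $a_f=\log3/\log\lambda_f$. The function

$$P_f(\zeta)=|\zeta|^{a_f}\,v_f(\Psi_f(1/\zeta))$$

is invariant under $\zeta\mapsto\lambda_f\zeta$ and is finite outside a countable set.

Fix $\eta\in(0,1)$. For large $M$, each of the sets $\{P_S>M\}$ and $\{0<P_T<1/M\}$ fills less than the fraction $\eta$ of the corresponding annulus $1\le|\zeta|<\lambda_f$. By invariance, it fills at most the fraction $\lambda_f^2\eta$ of any disc centered at $0$.

The coordinate $\zeta=1/\Psi_f^{-1}(x)=x+O(1)$ is conformal near $\infty$, with derivative tending to $1$. From the disc $|x|<R$, remove the points corresponding to these two sets, and also the disc $|x|\le\eta R$. For large $R$, the removed area is at most $C\eta R^2$, with $C$ independent of $\eta$. At the remaining points of $\Omega_T$,

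$$v_S(x)\le C_\eta R^{a_T-a_S}\,v_T(x).$$

Since $a_S-a_T>\theta\log3$, implication (7) applies with $k=\theta\log R$ for large $R$. Finally, let $\eta\to0$. $\square$

**Remark 1.**

1. Theorem 2 and the first assertion of Theorem 3 need no assumption on critical orbits. They allow extraneous attracting cycles, parabolic points and rotation domains.
2. Condition (A3) and the hypothesis of Theorem 4 can be checked by evaluating derivatives at finitely many fixed points.
3. Theorem 3 does not extend to all polynomial systems. For $G(x,y)=(x,\,y+x^3)$, scheme (4) reaches the solution in one step from every point, whereas (3) maps $(x,y)$ to $(0,x^3/2)$.

## 3. Numerical Examples

Throughout this section, $\alpha=-1$ and $t=u(x)/x$.

**Example 1.** Let $G(x)=x^3-1$. Then $t=(1-x^{-3})/3$, and both maps have the form

$$f(x)=x(1-t-t^2+bt^3),$$

with $b=1/2$ for (3) and $b=1/3$ for (4). The finite extraneous fixed points satisfy $bt^2=1+t$ and have multiplier $3-5t-3t^2$. The resulting values are in Table 1.

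**Table 1.** Schemes (3) and (4) for $x^3-1$.

| | Scheme (3) | Scheme (4) |
|---|---|---|
| Modulus of the third order error constant | $13/6$ | $2$ |
| Factor at infinity | $\sigma=31/54$ | $\tau=46/81$ |
| Finite extraneous multipliers | $-14\pm11\sqrt3$ | $-27\pm7\sqrt{21}$ |

Scheme (4) has the better constant at every zero and also at infinity. Yet all extraneous fixed points are repelling. By Theorem 4, each scheme converges from a point at which the other one cycles.

**Example 2.** Let $G(x)=x^3-x$. Then $t=(x^2-1)/(3x^2-1)$ and

$$S(x)=x(1-t)\Big(1-\frac32t^2+\frac34t^3\Big),\qquad T(x)=x(1-t)\Big(1-\frac32t^2+\frac12t^3\Big). \tag{9}$$

Table 2 shows one starting point in favor of each scheme.

**Table 2.** Rounded iterates for $x^3-x$.

| $x_0$ | Scheme | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| $0.5$ | (3) | $-7.75$ | $-4.49$ | $-2.65$ |
| $0.5$ | (4) | $-1$ | $-1$ | $-1$ |
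| $0.72$ | (3) | $-0.831$ | $-0.918$ | $-0.996$ |
| $0.72$ | (4) | $-0.612$ | $387$ | $220$ |

**Example 3.** Let $G(x)=x+x^3$, as in the introduction. Formulas (9) hold with $t=(1+x^2)/(1+3x^2)$. For $x>0$, we have $1/3<t<1$, so $0<T(x)<S(x)<x$. Moreover, $T(x)/x$ decreases in $t$, and $t$ decreases in $x$. Hence $T$ is increasing, and induction gives

$$0<T^n(x)<S^n(x)\qquad(x>0,\ n\ge1).$$

Both maps are odd, so (4) wins from every nonzero real starting point. By Theorem 3, it still loses by any prescribed margin, for small tolerances, on an open set of complex starting points.

## 4. Conclusions

On a nonlinear complex polynomial with simple zeros, schemes (2) and (4) coincide exactly when $d=2$, or $d=3$ and $\alpha=-2/3$. In every other case, each scheme can be arbitrarily many iterations ahead of the other. The conflicting numerical tests noted in [1] can therefore be produced on any one such equation by changing only the starting point. Under (A3) and for $d\ge3$, scheme (4) is still faster than (3) from most of the distant points from which it converges.

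We have not determined whether the restriction on $\sigma$ in Theorem 2, or the fixed point hypothesis in Theorem 4, can be removed. Nor do we know whether a strict inclusion of basins can occur at a single zero.
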